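# Statistical limits of the residual spectral criterion for posterior collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collapsed latent coordinate of a Gaussian variational autoencoder is unstable when the upper edge of the residual spectrum exceeds the decoder variance. At complete collapse this edge is a covariance eigenvalue. We show that it can be far harder to measure once other coordinates are active. We first prove a sample lower bound for general, possibly nonlinear, backgrounds enlarged by one data coordinate. We then prove matching worst-case bounds for linear backgrounds. These have $k$ active Gaussian directions, each with variance $1/t$ times the decoder variance, and at most $k+1$ conditionally centered discarded directions with bounded conditional fourth moments. For small $t$, deciding stability with a 3% margin takes $(2+kt)^{\Theta(1/t)}$ samples. For $t\le1/2$ and large $k$, moments through order $d+1$ fix the edge to within $\Theta((1-t)^d)$, and $k^\alpha$ samples fix it to within $\Theta((1-t)^{2\alpha})$. For small $t$ and $kt\ge3/8$, we also construct random saddle points whose free energy no learning algorithm lowers appreciably, on average, with fewer than $(2+kt)^{\Omega(1/t)}$ samples.

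---

*Introduction*—A stability criterion can be applied only if its ingredients can be measured. Most criteria for posterior collapse in variational autoencoders (VAEs) [1] ask little of the data. In linear Gaussian models, the thresholds are eigenvalues of the data covariance [2,3]. The fully collapsed state of a nonlinear model is governed by the largest of them [4]. A recent extension to other latent families and likelihoods, with affine decoders, again needs only one finite matrix of data averages [5].

Li [6] analyzed states in which some coordinates are active and the rest have collapsed. There the threshold is the spectral edge of a conditional residual operator. Reference [6] notes that the self-consistency equations of the background obstruct a reduction of this edge to simple data statistics. It estimates the edge by sampling, with an extrapolation in the inverse sample size, but gives no error guarantee.

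This leaves two questions: *Which statistics of the data determine the residual edge, and how many samples are needed to tell on which side of the threshold it lies?*

Here we prove lower bounds that hold for every method, even when the background is known exactly. For linear backgrounds we match them with upper bounds. The required order of moments grows in proportion to the signal-to-noise ratio of the active coordinates, and the required sample size grows exponentially in that ratio.

Our lower bounds use Ingster's mixture method [7] and are related to minimax tests for heteroscedasticity [8]. Our best estimator uses the fact that a quadratic functional can be estimated without learning the underlying function [9,10]. A correspondence between powers of the dimension and polynomial degree is known for kernel regression [11]. Other recent work studies autoencoders on data with structure invisible to principal components [12], and limits on inferring the stability of dynamical systems [13]. We know of no earlier bounds on the information needed to determine the residual edge.

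*Residual spectrum*—We rescale the data so that the decoder variance is one. For a data law $P$, a decoder mean $f$ and a diagonal Gaussian encoder $q$ with means $\mu_j(x)$ and widths $\sigma_j(x)$, the free energy of $\Phi=(f,\mu,\sigma)$ is

$$
\mathcal F_P[\Phi]=\mathbb E_P\,\ell_\Phi,\qquad 
\ell_\Phi(x)=\tfrac12\mathbb E_{q(z|x)}|x-f(z)|^2+\mathrm{KL}\big(q(\cdot|x)\,\|\,\mathcal N(0,I)\big).
$$

Let $\bar\Phi$ be stationary, with active set $A$ and nonempty collapsed set $C$. Define

$$
\mathcal Rh=\mathbb E\big[(x-\bar f(z_A))\,h(x)\mid z_A\big],\qquad \Lambda_*=\|\mathcal R\|^2 .
$$

For bounded $\mathcal R$, Ref. [6] shows that the Hessian splits as $K_A\oplus K_C$, and that $K_C\succeq0$ exactly when $\Lambda_*\le1$.

We say that a test *decides stability* on a class of laws if, from $B$ independent samples, it distinguishes $\Lambda_*\le0.97$ from $\Lambda_*\ge1.03$ with error probability at most $1/3$ for each such law. The test knows $\bar\Phi$ and has unlimited computing time.

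Suppose that $x=(x_\parallel,y)$, that the encoder ignores $y$, and that the decoder predicts $y=0$. If $\bar\Phi$ is stationary for $x_\parallel$ alone, with edge $\Lambda_\parallel$, it remains stationary whenever $\mathbb E[y|x_\parallel]=0$. Its edge becomes

$$
\Lambda_*=\max\big\{\Lambda_\parallel,\ \|V^{1/2}TV^{1/2}\|\big\},\qquad V=\mathbb E[yy^{\mathsf T}|x_\parallel]. \tag{1}
$$

Here $T$ is the Markov operator of the chain $x_\parallel\to z_A\to x_\parallel'$, which encodes a point and then resamples the data given the code. The second term in Eq. (1) is a transfer operator in which the conditional variance acts as a potential. A precise encoder moves points very little, so the edge responds to fine structure in $V$.

*A lower bound for general backgrounds*—Let $\bar\Phi$ be any stationary state for $x_\parallel$ with finite free energy, nonempty $A$ and $C$, and $\Lambda_\parallel\le0.97$. Set

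$$
w^2=\sum_{a\in A}\mathbb E\,\bar\sigma_a^2,\qquad 
\frac1D=\sup_{c\in\mathbb R^{A}}\mathbb E\exp\Big(-\frac{|\bar\mu_A(x_\parallel)-c|^2}{8w^2}\Big).
$$

Thus $D$ is an effective number of regions that the encoder resolves. Append one scalar $y$, and consider all laws with the given marginal of $x_\parallel$ for which $\mathbb E[y|x_\parallel]=0$ and $\mathbb E[y^4|x_\parallel]\le9$. If $D\ge5\times10^5$, every test that decides stability on this class needs

$$
B>\sqrt D. \tag{2}
$$

*Sharp limits for linear backgrounds*—Fix $0<t\le1/2$, put $\tau=1-t$, and let $k\ge1$ and $1\le m\le k+1$. Let $\mathcal P$ be the class of laws of $x=(u/\sqrt t,\,y)\in\mathbb R^k\times\mathbb R^m$ such that

$$
u\sim\mathcal N(0,I_k),\qquad \mathbb E[y|u]=0,\qquad \mathbb E[(a\cdot y)^4|u]\le9\quad\text{for all unit }a .
$$

The usual linear solution with $|A|=k$,

$$
\bar\mu_A=\sqrt\tau\,u,\qquad \bar\sigma_a^2=t,\qquad \bar f=\big(\sqrt{\tau/t}\;z_A,\ 0\big), \tag{3}
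$$

is stationary for every law in $\mathcal P$. The following three results concern its edge. The constants $c_1$ and $c_2$ are absolute.

First, let $\Omega_d$ be the supremum of $|\Lambda_*(P)-\Lambda_*(P')|$ over pairs in $\mathcal P$ whose moments through order $d+1$ exist and agree. For $d\ge1$ and $k\ge d(d+2)$,

$$
\tfrac1{22}\,\tau^d\le\Omega_d\le3700\,\tau^d . \tag{4}
$$

The upper bound holds for every $k$. For large $k$, a small fixed accuracy therefore requires moments of order $\Theta(1/t)$, whereas order two suffices at complete collapse.

Second, let $B_*$ be the smallest sample size at which some test decides stability on $\mathcal P$. For $t\le1/100$ and every $k$,

$$
(2+kt)^{1/(18t)}\le B_*\le(2+kt)^{c_1/t}. \tag{5}
$$

Even one active coordinate makes the cost exponential in $1/t$.

Third, let $\mathcal E(B)$ be the infimum of the errors in $\Lambda_*$ that an estimator can guarantee, with probability at least $2/3$, for every law in $\mathcal P$. For fixed $t\le1/2$ and $\alpha>0$, and all sufficiently large $k$,

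$$
\tfrac1{44}\,\tau^{2\alpha}\le\mathcal E(\lfloor k^\alpha\rfloor)\le c_2\,\tau^{2\alpha}. \tag{6}
$$

In this regime the optimal worst-case error is of order $B^{-2|\ln\tau|/\ln k}$. No extrapolation in $1/B$ can improve this rate, since an extrapolated estimate is itself a function of the samples.

*Saddles that learning cannot leave*—The same construction limits training. Let $t\le1/100$, $kt\ge3/8$ and $1\le|C|\le m$. There are a Gaussian law $P_0$, for which the state (3) is a global minimizer, and a random law $P\in\mathcal P$ with the same covariance, with the following properties.

Under $P$ the active sector always satisfies $K_A\succeq0$. With probability at least $0.99$ the edge is at least $1.03$, so the state is a saddle. Reactivating the collapsed coordinates gives

$$
\mathbb E\big[\mathcal F_P[\bar\Phi]-\inf_\Phi\mathcal F_P[\Phi]\big]\ge4\times10^{-5}\,|C| . \tag{7}
$$

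Yet every algorithm that turns $B$ samples into a VAE $\hat\Phi$, of any architecture and latent dimension, satisfies

$$
\mathbb E\big[\mathcal F_P[\bar\Phi]-\mathcal F_P[\hat\Phi]\big]\le|C|\,B\,(2+kt)^{-1/(9t)} . \tag{8}
$$

The expectations include the choice of $P$, and the algorithm may know how $P$ is drawn. The descent direction behind Eq. (7) has a linear encoder component. The difficulty lies in learning its decoder partner.

*Discussion and conclusions*—The criterion of Ref. [6] is exact, and Eqs. (4)–(6) show how far it can be simplified or made measurable. The obstruction persists when the background is known in closed form, so a better approximation to the background cannot remove it. Equations (7) and (8) also show that a collapsed state can be unstable for the population while no learner with limited data can profit from the instability.

These are worst-case statements about the population edge, and the constants are not optimized. They do not conflict with the simulations of Ref. [6], which measure the edge with at most three active coordinates and signal-to-noise ratios below $1.6$. Our upper bounds are proved only for $\mathcal P$. Matching upper bounds for nonlinear backgrounds remain open.

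---

## Supplemental material

### Notation and standard inequalities

Function norms and inner products are those of $L^2$ for the relevant law. We use four standard facts.

**Gaussian concentration** [14]. An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{F-\mathbb EF}\le e^{L^2/2}$ and $\Pr(F\le\mathbb EF-\delta)\le e^{-\delta^2/(2L^2)}$.

**Hypercontractivity** [15]. A polynomial $g$ of degree at most $j$ in Gaussian variables satisfies $\mathbb Eg^4\le9^j(\mathbb Eg^2)^2$.

**Matrix Bernstein inequality** [16]. Let $X$ be a centered symmetric $n\times n$ random matrix with $\|X\|\le R$ and $\|\mathbb EX^2\|\le\Gamma$. The average of $B$ independent copies has norm at least $\delta$ with probability at most $2n\exp[-B\delta^2/(2\Gamma+2R\delta/3)]$.

**Gibbs inequality** [14]. $\mathbb E_QF\le\mathrm{KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}e^F$.

### The transfer operator

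Appending $y$ adds $|y|^2/2$ to the loss of each input, so the encoder remains stationary. The decoder remains the conditional mean because $\mathbb E[y|z_A]=0$.

Let $\mathcal Sg=\mathbb E[g(x_\parallel)|z_A]$, so that $T=\mathcal S^\dagger\mathcal S$. Decompose $h=h_0+h_1$ with $h_0=\mathbb E[h|x_\parallel]$. Given $x_\parallel$, the variables $y$ and $z_A$ are independent. Hence the $x_\parallel$ component of $\mathcal Rh$ depends only on $h_0$, and the $y$ component depends only on $h_1$.

The first block has squared norm $\Lambda_\parallel$. The second is $\mathcal S\mathcal J$, where $\mathcal Jh=\mathbb E[yh|x_\parallel]$. Since $\mathcal J^\dagger g=y\cdot g$, we have $\mathcal J\mathcal J^\dagger=V$. Therefore $\|\mathcal S\mathcal J\|^2=\|\mathcal SV\mathcal S^\dagger\|=\|V^{1/2}TV^{1/2}\|$, which proves Eq. (1).

For the background (3), $z_A=\sqrt\tau u+\sqrt t\,\epsilon$ with $\epsilon$ standard Gaussian. Identify functions of $u$ with functions of $z_A$. Mehler's formula gives $\mathcal S=T^{1/2}$ and $TH_\nu=\tau^{|\nu|}H_\nu$ on the orthonormal Hermite polynomials.

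The residual of $x_\parallel$ is $\zeta=\sqrt t\,u-\sqrt\tau\,\epsilon$. It is standard Gaussian and independent of $z_A$, and $u=\sqrt\tau z_A+\sqrt t\,\zeta$. Integration by parts gives $\mathbb E[\zeta h(u)|z_A]=\sqrt t\,T^{1/2}\nabla h$ for polynomials $h$. Thus

$$
\Lambda_\parallel=\max_{j\ge1}\,jt\,\tau^{j-1}\in[\,1/4,\ 0.61\,].
$$

The lower bound follows from $j=\lceil1/t\rceil$ and $\tau^{1/t}\ge1/4$. The upper bound follows from $jte^{-t(j-1)}\le e^{t-1}$. On $\mathcal P$ we therefore have

$$
\Lambda_*=\max\{\Lambda_\parallel,\|M\|\},\qquad M=T^{1/2}VT^{1/2},\qquad 0\preceq V\preceq3I, \tag{S1}
$$

and $M$ is compact.

### Random modulation of the discarded variance

Let $v_0\in\{0.97,1\}$. Under $P_0$, let $y\sim\mathcal N(0,v_0I)$ be independent of $x_\parallel$. For all the backgrounds considered, Eq. (1) gives $\Lambda_*(P_0)=v_0$. Define

$$
\omega(y_1)=\tfrac14\big[1-e\cos\big(\sqrt{2/v_0}\;y_1\big)\big].
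$$

This function is even and $|\omega|<1$. Under $P_0$,

$$
\mathbb E\,\omega=0,\qquad \mathbb E[y_1^2\omega]=v_0/2,\qquad \|\omega\|^2=(\cosh2-1)/16<1/5 .
$$

For a function $\xi(x_\parallel)$ with $|\xi|\le1$, let $P_\xi$ have density $1+\xi\omega$ relative to $P_0$. It has the same marginal of $x_\parallel$, satisfies $\mathbb E[y|x_\parallel]=0$, and has conditional fourth moments at most $6$. Also $V_{11}=v_0(1+\xi/2)$. Testing $\mathcal R$ on $h=y_1$ gives

$$
\Lambda_*(P_\xi)\ge\varrho:=v_0\,\frac{1+\bar\xi+b/4}{1+\bar\xi/2},\qquad \bar\xi=\langle\xi,1\rangle,\quad b=\|\mathcal S\xi\|^2 . \tag{S2}
$$

We now choose $\xi$ at random. Take a feature map $\Psi(x_\parallel)$ with

$$
|\Psi|=1,\qquad \|\mathbb E\,\Psi\Psi^{\mathsf T}\|\le1/D,\qquad \theta:=\|\mathcal S\Psi\|^2 ,
$$

and set $\xi=\sin(\gamma\cdot\Psi)$, where $\gamma$ is standard Gaussian. The map $\gamma\mapsto\xi$ is odd and $D^{-1/2}$-Lipschitz into $L^2$. Gaussian concentration gives, for every $h\in L^2$,

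$$
\mathbb E_\gamma\, e^{\langle\xi,h\rangle}\le e^{\|h\|^2/(2D)} . \tag{S3}
$$

Let $x_\parallel,x'_\parallel$ be conditionally independent given $z_A$, and put $\kappa=\Psi(x_\parallel)\cdot\Psi(x'_\parallel)$. Then $\mathbb E_\gamma[\xi(x_\parallel)\xi(x'_\parallel)]=e^{-1}\sinh\kappa$. Moreover $\mathbb E\kappa=\theta$ and $\mathbb E\kappa^j=\|\mathcal S\Psi^{\otimes j}\|^2\ge0$. Expanding the hyperbolic sine gives $\mathbb E_\gamma b\ge\theta/e$. Since $b$ is $2D^{-1/2}$-Lipschitz in $\gamma$,

$$
\Pr(b\le\theta/e-\delta)\le e^{-D\delta^2/8}. \tag{S4}
$$

Both concentration bounds extend to countably many features by truncation and bounded convergence.

Suppose that $v_0=0.97$, $\theta\ge3/4$ and $D\ge5\times10^5$. By Eqs. (S3) and (S4), $\bar\xi\ge-0.005$ and $b\ge0.26$ except with probability $e^{-6.25}+e^{-14}<0.01$. The quantity $\varrho$ increases in both variables, so

$$
\Pr(\varrho\ge1.03)\ge0.99 . \tag{S5}
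$$

To compare sample distributions, let $\xi'$ be an independent copy of $\xi$. Equation (S3), applied conditionally on $\xi'$, gives for any $v_0$, $\theta$ and $D$

$$
1+\chi^2\big(\mathbb E_\gamma P_\xi^{\otimes B}\,\|\,P_0^{\otimes B}\big)
=\mathbb E\big(1+\|\omega\|^2\langle\xi,\xi'\rangle\big)^B\le e^{B^2/(50D)} . \tag{S6}
$$

For $B\le\sqrt D$, the total variation distance is at most $\frac12(e^{1/50}-1)^{1/2}<0.08$. Under the assumptions of Eq. (S5), a test that decides stability reports instability with probability at most $1/3$ under $P_0$, and at least $0.66$ under the mixture. Any such test therefore needs $B>\sqrt D$.

### Lower bounds

*General backgrounds.* Let $\Psi$ be a feature map of the Gaussian kernel $\exp(-|\bar\mu_A-\bar\mu_A'|^2/(8w^2))$. The norm of $\mathbb E\Psi\Psi^{\mathsf T}$ equals that of the integral operator of this kernel. Schur's test bounds it by the number $1/D$ defined above Eq. (2). For the conditionally independent pair,

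$$
\mathbb E|\bar\mu_A-\bar\mu_A'|^2=2\,\mathbb E\big|\bar\mu_A-\mathbb E[\bar\mu_A|z_A]\big|^2\le2\,\mathbb E|\bar\mu_A-z_A|^2=2w^2 .
$$

The inequality $e^{-s}\ge1-s$ now gives $\theta\ge3/4$. This proves Eq. (2).

*Block features.* For the linear background, take $d$ disjoint blocks $u^{(1)},\dots,u^{(d)}$ of $p=\lfloor k/d\rfloor\ge3$ coordinates each. Put $\hat u^{(i)}=u^{(i)}/|u^{(i)}|$ and

$$
\Psi=\hat u^{(1)}\otimes\cdots\otimes\hat u^{(d)} .
$$

Then $\mathbb E\Psi\Psi^{\mathsf T}=p^{-d}I$. The mean Hermite degree of one factor is

$$
\mathbb E|\nabla\hat u^{(1)}|^2=(p-1)\,\mathbb E|u^{(1)}|^{-2}=\frac{p-1}{p-2}.
$$

Jensen's inequality for $j\mapsto\tau^j$ and independence of the blocks give

$$
D=p^d,\qquad \theta\ge\tau^{d(p-1)/(p-2)} . \tag{S7}
$$

The function $\xi$ changes sign when any one block does. A monomial of degree below $d$ omits some block and is therefore orthogonal to $\xi$. In particular $\bar\xi=0$. Since $\omega$ is orthogonal to $1$ and $y_1$, the laws $P_\xi$ and $P_0$ share all moments through order $d+1$.

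*Moments.* Take $v_0=1$ and $k\ge d(d+2)$, so that $\theta\ge\tau^{d+1}$. Some $\gamma$ has $b\ge\tau^{d+1}/e$. By Eq. (S2), the two edges differ by at least $\tau^{d+1}/(4e)\ge\tau^d/22$. This is the lower bound in Eq. (4).

*Estimation.* Take $v_0=1$, $B=\lfloor k^\alpha\rfloor$ and $d=\lfloor2\alpha\rfloor+1$. As $k\to\infty$ we have $B^2/D\to0$, so the two sample laws in Eq. (S6) merge in total variation. By Eqs. (S2), (S4) and (S7), the edges differ by at least $\tau^d/(4e)-o(1)$ with probability $1-o(1)$.

An estimator with error below half this gap would give an event of probability at most $1/3$ under $P_0$ and at least $2/3-o(1)$ under the mixture. This is impossible. Hence $\liminf\mathcal E\ge\tau^d/(8e)>\tau^{2\alpha}/44$, the lower bound in Eq. (6).

*Testing with many active coordinates.* Take $v_0=0.97$, $t\le1/100$ and $d=\lfloor1/(8t)\rfloor$. Then $d\ge12$ and $d\ge1/(9t)$. If $k\ge3d$, we have $p\ge\max\{3,\lfloor8kt\rfloor\}\ge2+kt$. Thus

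$$
\theta\ge\tau^{2d}\ge3/4,\qquad D\ge3^{12}>5\times10^5,\qquad D\ge(2+kt)^{1/(9t)} . \tag{S8}
$$

The bound $B_*>\sqrt D$ gives the lower bound in Eq. (5).

*Testing with few active coordinates.* If $k<3d$, then $kt<3/8$. Put $R^2=1/(4t)\ge25$ and $\xi=\operatorname{sign}(u_1)\mathbf 1\{|u_1|>R\}$. The function $g=e^{Ru_1-R^2}$ has $\|g\|=1$ and $\langle g,Tg\rangle=e^{-tR^2}=e^{-1/4}$. Under the weight $g^2$, $u_1$ has law $\mathcal N(2R,1)$. Testing Eq. (1) on $g/\sqrt{V_{11}}$ gives

$$
\Lambda_*(P_\xi)\ge\frac{\langle g,Tg\rangle}{\mathbb E[g^2/V_{11}]}\ge\frac{0.97\,e^{-1/4}}{2/3+2e^{-R^2/2}}>1.03 .
$$

The total variation distance between $P_\xi^{\otimes B}$ and $P_0^{\otimes B}$ is at most $Be^{-R^2/2}$. Hence $B_*\ge\frac13e^{1/(8t)}\ge(2+kt)^{1/(18t)}$.

### Upper bound from moments

Let $P,P'\in\mathcal P$ share their moments through order $d+1$. The entries of $\Delta=V-V'$ are then orthogonal to all polynomials of degree below $d$, and $\|\Delta(u)\|\le3$.

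Suppose that $\Lambda:=\Lambda_*(P)>\Lambda_*(P')$. By Eq. (S1), $\Lambda=\|M\|\ge1/4$. Let $\phi$ be a unit top eigenfunction of $M$ and put $g=T^{1/2}\phi$. Then

$$
\Lambda-\Lambda_*(P')\le\langle g,\Delta g\rangle .
$$

The eigenvalue equation gives $g=Th$ with $h=Vg/\Lambda$, and $\|h\|^2\le3\langle g,Vg\rangle/\Lambda^2=3/\Lambda\le12$.

Put $L=\lceil1/t\rceil$, so that $1/8\le\tau^L\le1/e$. Let $g_i$ and $h_i$ be the components with Hermite degrees in $[iL,(i+1)L)$. Then $\|g_i\|\le\tau^{iL}\|h_i\|$, and $\langle g_i,\Delta g_{i'}\rangle=0$ unless $(i+i'+2)L>d$. Cauchy–Schwarz gives $\sum_{i+i'=s}\|h_i\|\|h_{i'}\|\le12$ for each $s$. Therefore

$$
\langle g,\Delta g\rangle\le36\sum_{s\ge0:\ sL>d-2L}\tau^{sL}\le\frac{36\,\tau^{d-2L}}{1-\tau^L}\le3700\,\tau^d .
$$

This completes the proof of Eq. (4).

### A polynomial estimator

Let $\Pi_j$ project onto Hermite degrees below $j$, and define the features

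$$
\psi_j(x)=\big(\tau^{|\nu|/2}H_\nu(u)\,y_i\big)_{|\nu|<j,\ i\le m}.
$$

Their number is $n_j=m\binom{k+j-1}{k}\le(k+1)^j$. The matrix $M_j=\mathbb E\psi_j\psi_j^{\mathsf T}$ represents $\Pi_jM\Pi_j$. Since $\|M_j\|=\|V^{1/2}T\Pi_jV^{1/2}\|$,

$$
0\le\|M\|-\|M_j\|\le3\tau^j . \tag{S9}
$$

For a unit vector $a$, we have $a\cdot\psi_j=y\cdot g(u)$, where $g$ has degree below $j$ and $\|g\|\le1$. The fourth-moment assumption, Minkowski's inequality and hypercontractivity give $\mathbb E(a\cdot\psi_j)^4\le9\,\mathbb E|g|^4\le9^j$. Hence, for unit $a$ and $a'$,

$$
\mathbb E\big[(a\cdot\psi_j)^2(a'\cdot\psi_j)^2\big]\le9^j,\qquad 
\mathbb E\big[(a\cdot\psi_j)^2|\psi_j|^2\big]\le\Gamma:=9^jn_j . \tag{S10}
$$

Let $\hat M$ be the sample average of $\psi_j\psi_j^{\mathsf T}\mathbf 1\{|\psi_j|^2\le\Gamma/\delta\}$. By Eq. (S10), its bias has norm at most $\delta$. The matrix Bernstein inequality applies with $R=\Gamma/\delta$ and gives

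$$
B\ge3\Gamma\delta^{-2}\ln(12n_j)\quad\Longrightarrow\quad\Pr\big(\|\hat M-M_j\|\le2\delta\big)\ge5/6 . \tag{S11}
$$

Choose $j=\lceil6/t\rceil$ and $\delta=0.01$. On this event, $\max\{\Lambda_\parallel,\|\hat M\|\}$ is within $0.02+3e^{-6}<0.03$ of $\Lambda_*$. Comparing it with one therefore decides stability. Finally,

$$
\ln n_j\le\ln(k+1)+j\ln\big(e(1+k/j)\big)=O\big(t^{-1}\ln(2+kt)\big).
$$

This completes the proof of Eq. (5).

### An estimator with the optimal exponent

Equation (S11) needs about $k^j$ samples for error $\tau^j$. To reach Eq. (6), we square this error by estimating the second-order correction from higher degrees. Fix $t$ and $\alpha$, and set

$$
j_0=\lceil4/t\rceil,\qquad j=\lceil\alpha\rceil-1-2j_0,\qquad \eta=9\tau^j .
$$

Since $1+2j_0\le10/t$, we have $\eta\le9\cdot4^{10}\tau^\alpha$. It therefore suffices to achieve error $O(\eta^2)$ with an absolute constant. If $\eta>10^{-3}$, the estimate zero does so, because $\Lambda_*\le3$. Assume $\eta\le10^{-3}$, which forces $j\ge1$. Take three disjoint subsamples of size $B'=\lfloor B/3\rfloor$.

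*Low degrees.* Since $j<\alpha$, Eq. (S11) applies to the first subsample for large $k$. With probability at least $5/6$ it gives $\|\hat M-M_j\|\le\eta^2$. Fix such a subsample and put $\hat\lambda=\|\hat M\|$. If $\hat\lambda<1/5$, then $\|M\|<1/4$, and the output $\Lambda_\parallel$ is exact. Assume $\hat\lambda\ge1/5$.

*Elimination of higher degrees.* Write

$$
M_{2j}=\begin{pmatrix}M_j&J^{\mathsf T}\\ J&H\end{pmatrix},\qquad W=J^{\mathsf T}J .
$$

Equation (S1) gives $\|H\|\le3\tau^j\le\eta$ and $\|W\|\le9\tau^j=\eta$. The number $\lambda=\|M_{2j}\|$ satisfies $|\lambda-\hat\lambda|\le\eta$, so $\lambda-H$ is positive definite.

The matrix $\lambda-M_{2j}$ is positive semidefinite and singular, and hence so is its Schur complement. This means

$$
\lambda=\lambda_{\max}\big(M_j+J^{\mathsf T}(\lambda-H)^{-1}J\big).
$$

Using $\|(\lambda-H)^{-1}-\hat\lambda^{-1}\|=O(\eta)$ and Eq. (S9) at degree $2j$, we obtain

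$$
\|M\|=\lambda_{\max}(Y)+O(\eta^2),\qquad Y=\hat M+W/\hat\lambda . \tag{S12}
$$

*Reduction to a small subspace.* Let $U$ be spanned by the eigenvectors of $\hat M$ with eigenvalue above $1/8$. A unit vector $a$ with $\Pi_{j_0}a=0$ has $\langle a,\hat Ma\rangle\le3e^{-4}+\eta^2<1/8$. Therefore $\dim U\le n_{j_0}$.

Decompose $Y$ along $U\oplus U^\perp$. Its first diagonal block $Y_U$ has top eigenvalue at least $0.2$. Its second has norm at most $1/8+5\eta\le0.13$, and its off-diagonal block has norm at most $5\eta$. A second Schur complement gives

$$
0\le\lambda_{\max}(Y)-\lambda_{\max}(Y_U)\le25\eta^2/0.07 . \tag{S13}
$$

*Estimation of the correction.* Let $\{a_i\}$ be an orthonormal basis of $U$, and let $\psi^+$ contain the entries of $\psi_{2j}$ absent from $\psi_j$. The vector $X_i=(a_i\cdot\psi_j)\psi^+$ has mean $Ja_i$. By Eq. (S10) at degree $2j$, its covariance is at most $9^{2j}I$.

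Let $\bar X_i$ and $\bar X_i'$ be its averages over the second and third subsamples. Then $\bar X_i\cdot\bar X'_{i'}$ is unbiased for $\langle a_i,Wa_{i'}\rangle$, with variance at most

$$
2\eta\,9^{2j}/B'+9^{4j}n_{2j}/B'^2 .
$$

Let $\hat W$ be the symmetrized matrix of these estimates. Summing over at most $n_{j_0}^2$ entries bounds its mean squared Frobenius error by

$$
O_{t,\alpha}\big(k^{2j_0-\alpha}+k^{2j_0+2j-2\alpha}\big).
$$

This tends to zero because $\alpha>j+2j_0$. By Eqs. (S1), (S12) and (S13), the output

$$
\max\big\{\Lambda_\parallel,\ \lambda_{\max}(\hat M|_U+\hat W/\hat\lambda)\big\}
$$

has error $O(\eta^2)$ with probability at least $5/6-o(1)$. This completes the proof of Eq. (6).

### Construction of the saddles

Take $v_0=0.97$ and the block features of Eq. (S8), which apply because $kt\ge3/8$. For independent $\gamma_1,\dots,\gamma_{|C|}$, put $\xi_i=\sin(\gamma_i\cdot\Psi)$ and

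$$
\frac{dP}{dP_0}=\prod_{i\le|C|}\big[1+\xi_i(u)\,\omega(y_i)\big].
$$

Given $u$, the $y_i$ are independent and symmetric, with variances at most $3/2$ and fourth moments at most $6$. Hence $\mathbb E[(a\cdot y)^4|u]\le27/4$ for unit $a$, and $P\in\mathcal P$. Its covariance equals that of $P_0$ because each $\bar\xi_i$ vanishes.

*The active sector.* The encoder (3) is the exact posterior of its decoder, so its Hessian block is the Fisher metric. Let $r=x-\bar f$ and

$$
s=t^{-1/2}\sum_{a\in A}\big[\delta\mu_a(x)\,\epsilon_a+\delta\sigma_a(x)\,(\epsilon_a^2-1)\big].
$$

Let $\Pi$ denote projection, at fixed $x$, onto the span of the $\epsilon_a$ and $\epsilon_a^2-1$. The quadratic form of $K_A$ is

$$
\|\delta f\|^2-2\,\mathbb E[(r\cdot\delta f)s]+\|s\|^2\ \ge\ \|\delta f\|^2-\|\Pi(r\cdot\delta f)\|^2 .
$$

Write $\delta f=(g_\parallel(z_A),g(z_A))$. Then $\Pi(r\cdot\delta f)=\Pi(\zeta\cdot g_\parallel)+y\cdot\Pi g$. The two terms are orthogonal because $\mathbb E[y|u]=0$. Their squared norms are at most $\|g_\parallel\|^2$ and $\frac32\|\Pi g\|^2$.

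Let $g_j$ be the component of $g$ of Hermite degree $j$. By the Hermite addition formula, the part of $g(\sqrt\tau u+\sqrt t\,\epsilon)$ of degree $i$ in $\epsilon$ has squared norm $\sum_j\binom jit^i\tau^{j-i}\|g_j\|^2$. Only $i=1,2$ contribute to $\Pi g$, so

$$
\|\Pi g\|^2\le\tau^{-2}\max_{\beta\ge0}\big(\beta+\tfrac12\beta^2\big)e^{-\beta}\,\|g\|^2\le0.6\,\|g\|^2 .
$$

Since $\frac32\times0.6<1$, we have $K_A\succeq0$.

*The available gain.* By Eq. (S5), each index $i$ has $\varrho\ge1.03$ with probability at least $0.99$. For such an index, put $h=y_i/\sqrt{v_0}$ and $\chi=\mathbb E[y_ih|z_A]$. Then $\|h\|=1$, $\|\chi\|^2=\varrho$ and $\chi^2\le9/4$.

Assign a collapsed coordinate $c$ to this index. Set $\mu_c=\beta h$ and $\sigma_c=1$, and decode $y_i$ by $\beta z_c\chi(z_A)$. The exact change in free energy is

$$
-\tfrac12\beta^2(\varrho-1)+\tfrac12\beta^4\,\mathbb E[h^2\chi^2]\le-0.015\,\beta^2+\tfrac98\beta^4 .
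$$

At $\beta^2=1/150$ the right side is $-5\times10^{-5}$. The changes from different indices add, which proves Eq. (7).

*A bound for every VAE.* We use the dual argument of rate–distortion theory [17]. The Gibbs inequality gives

$$
e^{-\ell_\Phi(x)}\le\mathbb E_{z\sim\mathcal N(0,I)}\,e^{-|x-f(z)|^2/2}.
$$

Equality holds for $\bar\Phi$, where the value is $t^{k/2}e^{-(|u|^2+|y|^2)/2}$. For any point $a=(a_\parallel,a_\perp)$, Gaussian integration yields

$$
\mathbb E_{P_0}\,e^{\ell_{\bar\Phi}(x)-|x-a|^2/2}=e^{-(1-v_0)|a_\perp|^2/2}\le1 .
$$

Averaging over $a=f(z)$ shows that $\mathbb E_{P_0}e^{\ell_{\bar\Phi}-\ell_\Phi}\le1$. A second use of the Gibbs inequality gives, for every $\Phi$ and every law $Q$ with bounded density relative to $P_0$,

$$
\mathcal F_Q[\bar\Phi]-\mathcal F_Q[\Phi]\le\mathrm{KL}(Q\|P_0). \tag{S14}
$$

Taking $Q=P_0$ proves that $\bar\Phi$ is a global minimizer for $P_0$.

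*The gain of a learner.* The likelihood factorizes over $i$, so the $\gamma_i$ remain independent given the samples. Let $\tilde\xi_i$ be the posterior mean of $\xi_i$. The posterior mean $Q$ of the data law has density $\prod_i[1+\tilde\xi_i\,\omega(y_i)]$ relative to $P_0$.

The free energy is linear in the data law. Conditional on the samples and on the algorithm's randomness, Eq. (S14) therefore bounds the expected gain by

$$
\mathrm{KL}(Q\|P_0)\le\|\omega\|^2\sum_i\|\tilde\xi_i\|^2 . \tag{S15}
$$

Here we bounded each conditional KL divergence by the corresponding $\chi^2$ divergence.

We control the right side by the information in the sample, as in Ref. [18]. Let $I_i$ be the KL divergence of the posterior of $\gamma_i$ from its prior. The Gibbs inequality and Eq. (S3), with $h=D\tilde\xi_i$, give $\|\tilde\xi_i\|^2\le2I_i/D$. The expectation of $\sum_iI_i$ is the mutual information between $(\gamma_i)$ and the samples, so

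$$
\mathbb E\sum_iI_i\le B\,\mathbb E\,\mathrm{KL}(P\|P_0)\le B\,|C|\,\|\omega\|^2 .
$$

By Eq. (S15), the expected gain is at most $2\|\omega\|^4|C|B/D\le|C|B/D$. Together with Eq. (S8), this proves Eq. (8).
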